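# THE EFFECT OF PARAMETER COUNT ON THE GENERALIZATION BENEFIT OF SAM: A STAIRCASE LAW FOR PRUNED SHALLOW NETWORKS ON THE HYPERCUBE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments show that the advantage of sharpness-aware minimization (SAM) over SGD grows with the number of parameters, and that it is larger in wide sparse networks than in dense networks of equal size. We derive both effects from the training dynamics of one model: a randomly pruned, one-hidden-layer ReLU network with constant fan-in, normalized hidden weights and gains initialized at one. Every parameter is trained on the squared loss with batch size one and no weight decay. Inputs are uniform on $\{\pm1\}^d$, labels are bounded, and the regression function has bounded degree and Fourier $\ell_1$ norm. There are $d^{\kappa}$ parameters, with $\kappa$ not an integer, and $\log d\ll n\le d^c$ examples, with $c$ small. As $d\to\infty$, SGD with a stable step size interpolates the data but predicts no better than a constant. SAM with a small fixed radius $\rho$ and a polynomially small step size comes, on average over its late iterates, within $O(\rho)$ of the lowest test error of any weights on the same mask. Up to $O(\rho)$, the gap is an explicit nondecreasing step function of $\kappa$. Dense networks with rotation-invariant initialization do no better than a constant under either optimizer.

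## 1 INTRODUCTION

Large networks can fit their training data in many ways, and the optimizer decides which fit is returned. SAM (Foret et al., 2021) steers this choice toward flat regions of the loss and often improves test performance.

Shin et al. (2023) asked how this improvement depends on model size. They found that it keeps growing among models that already fit the training set. They also found that, at a fixed parameter count, it grows when a small dense network is replaced by a large randomly pruned one. Their theorems concern the convergence rate and linear stability of an unnormalized form of SAM, and they caution that stability does not establish better generalization.

Why should further parameters help one optimizer and not the other, once both have enough to interpolate? An answer needs matching upper and lower bounds on the test errors of both algorithms as functions of model size. We obtain such bounds for a pruned shallow ReLU network with trainable gains, learning low-degree functions on the hypercube from few examples.

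In the setting of Section 2, our findings are as follows: (i) normalized SAM with a small step size is globally competitive, up to $O(\rho)$, with every well-spread readout of the initial neurons that has bounded $\ell_1$ norm; (ii) SGD, and unnormalized SAM with radius of order one over the width, interpolate without learning; (iii) the benefit of SAM is, up to $O(\rho)$, the Fourier weight of the target at representable degrees below $\log P/\log d$, where $P$ is the parameter count; (iv) dense networks cannot beat a constant predictor at any size.

## 2 BACKGROUND

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$, where $x$ is uniform on $\{\pm1\}^d$ and $|y|\le1$. With $x^U=\prod_{l\in U}x_l$, we assume

$$\mathbb E[y\mid x]=\sum_{|U|\le D}\hat f(U)\,x^U,\qquad \sum_U|\hat f(U)|\le B. \tag{1}$$

The constants $D,B$ are fixed. The law of $y$ is otherwise arbitrary and may depend on $d$. We write $R(f)=\mathbb E(f(x)-y)^2$ for the test error and $\widehat R(f)$ for the training error.

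### 2.1 SPARSELY OVERPARAMETERIZED NETWORKS

Fix a fan-in $k\ge2$, and let $S_1,\dots,S_m$ be independent uniform $k$-subsets of $[d]$. The network is

$$f_\theta(x)=b+\sum_{j=1}^m a_j\gamma_j\,\sigma(w_j\cdot x_{S_j}),\qquad \theta=(b,a,\gamma,W), \tag{2}$$

where $\sigma$ is the ReLU and $\sigma'(0)=0$. Each neuron has a unit direction $w_j$, a gain $\gamma_j$ and an output weight $a_j$. There are $P=(k+2)m+1$ parameters. Initially $b=0$, $a_j=0$, $\gamma_j=1$, and the $w_j^0$ are independent and uniform on the sphere. We abbreviate $R(f_\theta)$ to $R(\theta)$.

**Definition 1.** *(Regime $\kappa$) For a fixed non-integer $\kappa>0$, regime $\kappa$ is the limit $d\to\infty$ with*

$$P=d^{\kappa+o(1)},\qquad n/\log d\to\infty,\qquad n\le d^{c},\qquad c=10^{-4}(\kappa-\lfloor\kappa\rfloor).$$

Thus $P\gg n$ for every $\kappa$. "With high probability" means with probability tending to one over the data, mask and initialization.

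### 2.2 SHARPNESS-AWARE MINIMIZATION

Training proceeds in epochs, each of which visits every example once in an arbitrary order. On an example $(x,y)$ with residual $r=f_\theta(x)-y$, the update is

$$\theta'=\theta+\tau\nabla f_\theta(x),\qquad r'=f_{\theta'}(x)-y,\qquad \theta^+=\Pi\big(\theta-\eta r'\nabla f_{\theta'}(x)\big), \tag{3}$$

where $\Pi$ rescales each $w_j$ to unit length. Three choices of $\tau$ give the usual algorithms for the loss $r^2/2$:

- **SGD:** $\tau=0$.
- **SAM:** $\tau=\rho\operatorname{sign}(r)/\|\nabla f_\theta(x)\|$, with $\operatorname{sign}(0)=1$.
- **Unnormalized SAM:** $\tau=\tilde\rho\,r$.

We call $\|\nabla f_\theta(x)\|^2$ the sharpness on an example. It is the trace of the Gauss–Newton matrix of that example's loss.

## 3 CONVERGENCE ANALYSIS OF SAM

The result of this section is deterministic and does not require Boolean inputs. Consider a sequence of training sets, masks and initial directions with $m\to\infty$. Write $x_{ij}=(x_i)_{S_j}$, and suppose $|y_i|\le1$ and $\|x_{ij}\|\le H$ for a constant $H\ge1$. Let $F(W)$ be the $n\times m$ matrix with entries $\sigma(w_j\cdot x_{ij})$.

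**Definition 2.** *(Isotropy) Uniformly over $j$ and unit vectors $w$, $\frac1n\sum_i\sigma(w\cdot x_{ij})x_{ij}=w/2+o(1)$.*

**Definition 3.** *(Robust interpolation) There is a constant $\lambda>0$ such that $F(W)F(W)^\top\succeq\lambda mI$ whenever $\max_j\|w_j-w_j^0\|\le\lambda$.*

The analysis rests on two lemmas about a single step. Set

$$\beta_j=a_j\gamma_j,\quad \mu_j=a_j^2+\gamma_j^2,\quad u_j=\gamma_j+a_j,\quad v_j=\gamma_j-a_j,\quad M=\sum_j\mu_j,\quad \bar M=M+2b^2.$$

Let $h_j$ and $h_j'$ be the activations $\sigma(w_j\cdot x_{S_j})$ on the current example at $\theta$ and at $\theta'$.

**Lemma 4.** *Let $\rho\le1/(12H^2)$ and $Z^2=1+M+\|\beta\|_2^2$. A SAM step satisfies $|r|\le|r'|\le C_H(1+|b|+\|\beta\|_1+\sqrt M)$ and*

$$|r'|\ge\frac{\rho}{2HZ}\Big[1+\sum_j(\mu_j+\beta_j^2)(h_j^2-\rho H^2)\Big]. \tag{4}$$

**Lemma 5.** *Suppose also that all $u_j,v_j>0$ and $\eta|r'|\le1/(8H)$. For $\nu\in\mathbb R^m$ with positive and negative parts $\nu^\pm$, define*

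$$\Phi_\nu=\frac{\bar M}{4}-\sum_j(\nu_j^+\log u_j+\nu_j^-\log v_j),\qquad \bar e=|\nu\cdot h'-y|+\rho(1+2H^2\|\nu\|_1).$$

*The step keeps all $u_j,v_j$ positive, and*

$$\Phi_\nu(\theta^+)-\Phi_\nu(\theta)\le-\eta\Big[\frac{r^2}{2}+\frac{1-\rho H}{2}\,r'^2-\bar e\,|r'|\Big]+C_H\eta^2r'^2(1+M+\|\nu\|_1). \tag{5}$$

By Lemma 4, large gains force a large perturbed residual, even when the data are fitted exactly. Lemma 5 turns this into a decrease of the gains. Minimizing its bracket over $r'$ also compares $r^2$ with the squared error of $\nu$, with a leading constant that tends to one as $\rho\to0$.

**Theorem 6.** *Assume isotropy and robust interpolation. Fix $\chi\in(0,1/4]$, $B_1>0$ and $0<\rho\le1/(12H^2)$, and let $n\le m^{\chi/1000}$. Run SAM from $b=0$, $a=0$, $\gamma=\mathbf 1$ with $\eta\le m^{-4}$. Let $T_0,T$ be the least multiples of $n$ with $\eta T_0\ge m^{\chi/2}$ and $\eta T\ge m^\chi$. Then, for large $m$:*

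*(a) $\bar M\le\Lambda$ at all times $t\ge T_0$, where $\Lambda$ depends only on $H$ and $\rho$.*

*(b) Uniformly over $f_\nu(x)=\sum_j\nu_j\sigma(w_j^0\cdot x_{S_j})$ with $\|\nu\|_1\le B_1$ and $\|\nu\|_2\le m^{-2\chi}$,*

$$\frac1{T-T_0}\sum_{T_0\le t<T}\widehat R(\theta_t)\le\widehat R(f_\nu)+C_H(1+B_1)^2\rho+o(1).$$

The proofs are in Appendix A. We note three points.

- The theorem concerns the discrete algorithm at a fixed radius. With $\eta=m^{-4}$ it takes fewer than $m^5$ steps.
- The labels are arbitrary in $[-1,1]$. No smoothness or Polyak–Łojasiewicz condition is assumed.
- Part (a) bounds the sharpness by $1+H^2(\Lambda+\Lambda^2)$, independently of the width. At initialization it has order $m$.

## 4 CONVERGENCE ANALYSIS OF SGD AND UNNORMALIZED SAM

We return to the setting of Section 2. The initial sharpness on each example is $(1/2+o(1))m$, so a single-example SGD step is stable up to $\eta\approx4/m$. The next theorem covers all step sizes bounded away from this threshold.

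**Theorem 7.** *In regime $\kappa$, run unnormalized SAM with $0\le\tilde\rho=O(1/m)$ and $\limsup\eta m(1+\tilde\rho m/2)<4$. SGD is the case $\tilde\rho=0$. With high probability the iterates converge to some $\theta_\infty$, and*

$$\widehat R(\theta_\infty)=0,\qquad R(\theta_\infty)=\operatorname{Var}y+o(1),\qquad \inf_tR(\theta_t)\ge\operatorname{Var}y-o(1).$$

*The sharpness on every training example remains $(1/2+o(1))m$.*

The proof is in Appendix C. The last inequality shows that early stopping does not help. The linear convergence theorem of Shin et al. requires an unnormalized radius at most of the order of the inverse smoothness, which is $1/m$ here. In our model that form of SAM converges linearly and has no generalization benefit.

## 5 GENERALIZATION BENEFIT OF SAM UNDER OVERPARAMETERIZATION

Since $\sigma(s)=(s+|s|)/2$, a neuron has nonconstant Fourier components only at degrees in

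$$\mathcal D=\{1\}\cup\{\ell\text{ even}:2\le\ell\le k\}.$$

Define the nondecreasing step function

$$\Delta(\kappa)=\sum_{|U|\in\mathcal D,\ |U|<\kappa}\hat f(U)^2. \tag{6}$$

**Theorem 8.** *Assume (1) and regime $\kappa$. Fix $0<\rho\le1/(12k)$, and run SAM with $\eta\le m^{-4}$ for the number $T$ of steps in Theorem 6, taking $\chi=(1-\lfloor\kappa\rfloor/\kappa)/5$. Let $R_{\rm SAM}$ be the average of $R(\theta_t)$ over $T/2\le t<T$. With high probability,*

$$\operatorname{Var}y-\Delta(\kappa)-o(1)\ \le\ \inf_\theta R(\theta)\ \le\ R_{\rm SAM}\ \le\ \operatorname{Var}y-\Delta(\kappa)+C_{k,B}\,\rho+o(1), \tag{7}$$

*where the infimum is over all weights on the sampled mask. Consequently, if $R_{\rm SGD}$ is the limiting test error of SGD with any step size covered by Theorem 7, then*

$$\Delta(\kappa)-C_{k,B}\,\rho-o(1)\ \le\ R_{\rm SGD}-R_{\rm SAM}\ \le\ \Delta(\kappa)+o(1). \tag{8}$$

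The proof is in Appendix D. As an example, take $k=4$ and $\mathbb E[y\mid x]=(x_1+x_2x_3+x_4x_5x_6x_7)/3$. Up to $O(\rho)+o(1)$, the benefit is:

| Parameter exponent | $\kappa<1$ | $1<\kappa<2$ | $2<\kappa<4$ | $\kappa>4$ |
|---|---|---|---|---|
| $R_{\rm SGD}-R_{\rm SAM}$ | $0$ | $1/9$ | $2/9$ | $3/9$ |

SGD interpolates in all four columns. What changes is the supply of useful neurons. Once $P$ exceeds $d^\ell$ by a power of $d$, many neurons read any given $\ell\le k$ coordinates. They remain a vanishing fraction of the network, and SGD spreads its fit too evenly to profit from them. SAM shrinks the gains until its multiplicative updates can single these neurons out.

The restriction to $\mathcal D$ can be removed by recoding. Present $(s,sx)$ in place of $x$, for an independent random sign $s$. All monomials then have even degree at most $D+1$. For $k\ge D+1$ and $\kappa>D+1$, Theorem 8 places SAM within $O(\rho)+o(1)$ of the Bayes error.

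## 6 SPARSE VERSUS DENSE OVERPARAMETERIZATION

We now spend the parameters on a dense network instead. Call a learner *rotation invariant* if, given the training set, its output $f$ has the same law as $x\mapsto f(Ox)$ for every orthogonal $O$ fixing all training inputs.

Any network with a fully connected, rotation-invariantly initialized first layer has this property under the three updates in (3). Indeed, rotating its first-layer weights by such an $O$ commutes with training. This holds at any depth, width, radius and step size, and also with momentum or weight decay.

**Proposition 9.** *Under (1), every rotation-invariant learner satisfies*

$$\mathbb E\,R(f)\ge\operatorname{Var}y-\frac{2B^2n\log(d+1)}{\lfloor d/D\rfloor}.$$

The proof, in Appendix E, adapts a known symmetry argument. At a common parameter count in regime $\kappa$, the asymptotic test errors are therefore:

| | SGD | SAM |
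|---|---|---|
| Dense (in expectation) | $\ge\operatorname{Var}y$ | $\ge\operatorname{Var}y$ |
| Randomly pruned | $\operatorname{Var}y$ | $\operatorname{Var}y-\Delta(\kappa)+O(\rho)$ |

## 7 RELATED WORK

Andriushchenko & Flammarion (2022) prove a favorable bias of unnormalized SAM in diagonal linear networks. Chen et al. (2023) separate SAM from SGD in a convolutional signal-and-noise model, in terms of signal strength and input dimension. Wen et al. (2023) show that single-example SAM reduces the Hessian trace near a manifold of minimizers when the radius vanishes. Global convergence of the corresponding flow is known for diagonal networks (Li et al., 2022) and for certain smooth networks on linearly independent inputs (Gatmiry et al., 2024). Baek et al. (2024) identify the shrinkage that SAM applies to output weights and activations. The later version of Shin et al. includes a test error bound for SAM alone, and Sun & Lin (2026) give bounds near initialization for radii that vanish with the training horizon. We know of no earlier result that determines the gap between SAM and SGD as a function of the parameter count.

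Staircases in polynomial degree occur for random feature regression, where the smaller of the sample size and the width sets the degree learned (Mei et al., 2022). In (7), the width alone sets it. Edelman et al. (2023) show that sparse initialization trades width for samples in parity learning. They suggest that, at sparsity comparable to the degree, suitable regularization should select the useful subnetwork, and they leave an end-to-end proof open. Our result proves such selection for SAM with a fixed mask. Rotation-invariance lower bounds go back to Ng (2004), and Warmuth et al. (2021) contrast them with sparsely connected linear networks.

Several proof ideas are borrowed. The potential $\Phi_\nu$ is the relative entropy used for exponentiated gradient (Kivinen & Warmuth, 1997). Its connection to product parameterizations appears in Amid & Warmuth (2020) and Woodworth et al. (2020). Chizat (2022) uses a mirror descent comparison for slowly moving neurons. Theorem 7 follows the lazy training approach (Chizat et al., 2019). Our additions are inequality (5) for the normalized SAM step and the control of the hidden weights while $M$ falls from $m$ to a constant.

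## 8 DISCUSSION

Theorem 6 uses batch size one and a conservative step size, and it controls an average over iterates. Larger batches, practical step sizes and the last iterate are not covered. Although every parameter is trained, most hidden directions barely move. The mechanism established is selection among neurons.

Theorems 7 and 8 compare the optimizers from a common initialization with unit gains and without weight decay. We do not claim that SAM beats SGD with tuned weight decay or much smaller initial gains, either of which may induce a similar selection. The results also leave open the transitions at integer $\kappa$, larger samples, growing fan-in, deeper networks, and the growth of the best radius with model size that Shin et al. observed.

## 9 CONCLUSION

For randomly pruned shallow networks with gains, learning bounded-degree targets on the hypercube from few examples, we determined the generalization benefit of SAM up to $O(\rho)$. SAM nearly attains the best test error that the mask permits, while SGD attains that of a constant. The benefit therefore rises whenever added parameters make another degree of the target representable.

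## A PROOF OF THEOREM 6

Unmarked norms are Euclidean or operator norms. For the current example write $x_j=x_{S_j}$, $G=\|\nabla f_\theta(x)\|$ and $A=\sum_j\mu_jh_j^2$. Then

$$G^2=1+A+\sum_j\beta_j^2\sigma'(w_j\cdot x_j)\|x_j\|^2,$$

so $1\le G\le HZ$ and $|\tau|\le\rho$. The perturbed parameters are

$$b'=b+\tau,\quad a_j'=a_j+\tau\gamma_jh_j,\quad \gamma_j'=\gamma_j+\tau a_jh_j,\quad w_j'=w_j+\tau\beta_j\sigma'(w_j\cdot x_j)x_j.$$

Put $\delta=h'-h$. Since $\sigma$ is monotone and 1-Lipschitz,

$$\tau\beta_j\delta_j\ge0,\qquad|\delta_j|\le H^2|\tau\beta_j|,\qquad\|\delta\|\le\rho H,\qquad0\le h_j'\le2H. \tag{9}$$

### A.1 PROOF OF LEMMA 4

We have $\beta_j':=a_j'\gamma_j'=\beta_j(1+\tau^2h_j^2)+\tau\mu_jh_j$. Therefore

$$r'=\tilde r+\tau(1+Q)+E, \tag{10}$$

where

$$\tilde r=b+\beta\cdot h'-y=r+\beta\cdot\delta,\qquad Q=\sum_j\mu_jh_jh_j'\ge0,\qquad E=\tau^2\sum_j\beta_jh_j^2h_j'.$$

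Since $|\beta_j|\le\mu_j/2$, we have $|E|\le\tau^2HQ/2$. Together with (9), this shows that $\tau,r,\tilde r,r'$ have a common sign, allowing zero, and that

$$|r'|\ge|r|+\sum_j|\beta_j\delta_j|+|\tau|(1+Q/2),\qquad|\tilde r|\ge|r|,\qquad|E|\le\rho H|r'|. \tag{11}$$

Cauchy–Schwarz gives $Q\le2H\sqrt{AM}$, so $|\tau|Q\le2\rho H\sqrt M$. Also $|\tilde r|\le1+|b|+2H\|\beta\|_1$. These give the upper bound on $|r'|$.

For (4), first note that $h_jh_j'\ge h_j^2-\rho H^2$. If $h_j>\rho H$, the neuron stays active, and $|\beta_j\delta_j|=|\tau|\beta_j^2\|x_j\|^2\ge|\tau|\beta_j^2h_j^2$. Otherwise $h_j^2-\rho H^2\le0$. Insert these bounds in (11) and use $|\tau|\ge\rho/(HZ)$. If the bracket in (4) is negative, there is nothing to prove. $\square$

### A.2 PROOF OF LEMMA 5

Put $\zeta=\eta r'$. The update is $b^+=b-\zeta$, $a_j^+=a_j-\zeta\gamma_j'h_j'$ and $\gamma_j^+=\gamma_j-\zeta a_j'h_j'$. Hence

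$$u_j^+=u_j\big[1-\zeta h_j'(1+\tau h_j)\big],\qquad v_j^+=v_j\big[1+\zeta h_j'(1-\tau h_j)\big]. \tag{12}$$

Both factors lie in $[1/2,3/2]$. Expanding the squares gives

$$(\bar M^+-\bar M)/4=-\zeta(\tilde r+y+\tau Q/2)+O(\zeta^2(1+M)).$$

Let $Q_\nu=\sum_j|\nu_j|h_jh_j'\le2H^2\|\nu\|_1$. By (12), the logarithmic part of $\Phi_\nu$ changes by $\zeta(\nu\cdot h'+\tau Q_\nu)+O(\zeta^2\|\nu\|_1)$. By (10), $\tilde r+\tau Q/2=(r'+\tilde r-\tau-E)/2$. The first-order change of $\Phi_\nu$ is thus $-\eta$ times

$$\tfrac12r'^2+\tfrac12r'\tilde r-\tfrac12r'E-r'\big(\nu\cdot h'-y+\tau/2+\tau Q_\nu\big).$$

Finally, (11) gives $r'\tilde r\ge r^2$ and $|r'E|\le\rho Hr'^2$. This proves (5). $\square$

### A.3 THE SHRINKING PHASE

In the rest of this appendix, $C$ may depend on $H,\lambda,\rho,\chi,B_1$. Set

$$K=m^{\chi/100},\qquad g_t=e^{-\rho^2\eta t/2},\qquad N_t=\sqrt m\,g_t.$$

Then $n\le K^{1/10}$ and $K\le m^{1/400}$. Let $t_1$ be the first multiple of $n$ with $N_{t_1}\le K^5$. We have $\eta t_1=O(\log m)$, and $N_t\ge K^5/2$ for $t\le t_1$.

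**Lemma 10.** *At time $t_1$, $\bar M\le K^{13}$ and all $u_j,v_j\ge m^{-2}$. Moreover, $\|w_j-w_j^0\|\le o(1)+L_j$ uniformly in $j$, for a vector $L$ with $\|L\|\le K^5$.*

*Proof.* We show by induction that, for $t\le t_1$,

- (I1) $u_j,v_j>0$ and $g_t/K\le\sqrt{u_jv_j}\le Kg_t$ for all $j$;
- (I2) the least singular value of $F(W_t)$ is at least $\sqrt{\lambda m}/2$;
- (I3) $\|(a,b)\|\le K^2/N_t$.

These hold at time zero. Assume that they hold at all times $s<t$. Every estimate below is uniform in $j$, $s$ and $t$.

**Step 1: the size of one update.** Consider a time $s<t$. We have $\gamma_j^2=u_jv_j+a_j^2$ and $|a_j|<\gamma_j$. Thus (I1), (I3) and Lemma 4 give

$$\max_j\gamma_j\le2K,\quad M\le2K^2N_s^2,\quad\|\beta\|\le2K^3/N_s,\quad\|\beta\|_1\le2K^3,\quad|\tilde r|\le CK^3,\quad|r'|\le CKN_s.$$

In particular $\zeta^2=o(\eta)$, and (12) preserves positivity.

By (I2), $\|h\|^2\ge\lambda m/4$. Hence $G\ge\sqrt A\ge N_s/(CK)$, and $|\tau|\le CK^{-4}$. It follows that $\tau\tilde r=o(1)$ and $\max_j|\delta_j|=o(1)$. We also have

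$$G^2=1+A+o(1),\qquad|Q-A|\le\sqrt A\,\max_j\sqrt{\mu_j}\,\|\delta\|\le CKG=o(G^2).$$

So $\tau^2(1+Q)=\rho^2+o(1)$ and $\tau E=o(1)$. Multiplying (10) by $\tau$ gives

$$\tau r'=\rho^2+o(1). \tag{13}$$

Before normalization, $w_j$ changes by $-\xi_j$, where $\xi_j=\zeta\beta_j'\sigma'(w_j'\cdot x_j)x_j$. Using $\mu_j=u_jv_j+2a_j^2$ and $a_j^2\le|\beta_j|$, we may write

$$\beta_j'=\tau h_ju_jv_j+\beta_j^\circ,\qquad|\beta_j^\circ|\le2|\beta_j|. \tag{14}$$

Consequently

$$\|\xi_j\|\le C\eta(u_jv_j+|r'\beta_j|)\le C\eta K^4. \tag{15}$$

After normalization, the change is $-(I-w_jw_j^\top)\xi_j+O(\|\xi_j\|^2)$, and its norm is at most $2\|\xi_j\|$. Each $w_j$ therefore moves by $o(1)$ during an epoch.

**Step 2: the gains decay at a common rate.** By (12) and (13), one step changes $\log(u_jv_j)$ by

$$-2\zeta\tau h_jh_j'+O(\zeta^2)=-2\eta(\rho^2h_j^2+o(1)).$$

Isotropy makes the epoch average of $h_j^2$ equal to $1/2+o(1)$. An incomplete epoch contributes $O(n\eta)$. At every time $s\le t$, therefore,

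$$\log(u_jv_j)=-(\rho^2+o(1))\eta s+o(1).$$

Since $\eta t=O(\log m)$, this proves (I1) at time $t$. It also gives

$$u_jv_j\le2e^{-\rho^2\eta s/2},\qquad\text{so that}\qquad\sum_{s<t}\eta\max_ju_jv_j=O(1). \tag{16}$$

**Step 3: most directions stay in place.** If the perturbation switches neuron $j$ off, then $h_j=|\delta_j|=o(1)$. Thus the first term of (14) moves $w_j$ by

$$-\eta u_jv_j\big[\rho^2(I-w_jw_j^\top)h_jx_j+o(1)\big].$$

During an epoch, $u_jv_j$ changes by a factor $1+o(1)$, and the average of $h_jx_j$ is $w_j/2+o(1)$. The projection removes $w_j/2$. By (16), these movements sum to a vector of norm $o(1)$. The quadratic remainders sum to $O(\eta K^8\log m)=o(1)$.

The second term of (14) contributes at most $L_j=2H\sum_{s<t}|\zeta\beta_j|$. Step 1 gives $\|L\|\le CK^4\log m\le K^5$. Hence $W_t$ is within Frobenius distance $K^5$ of a matrix covered by Definition 3. Since

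$$\|F(W)-F(\widetilde W)\|\le H\sqrt n\,\|W-\widetilde W\|_F \tag{17}$$

and $\sqrt nK^5=o(\sqrt m)$, (I2) holds at time $t$. From (15) and (16) we also obtain

$$\sum_{s<t}\|W_{s+1}-W_s\|_F=O(\sqrt m). \tag{18}$$

**Step 4: the output weights stay small.** Let $\alpha_s=F(W_s)^\dagger(y_i)_{i\le n}$, the least-norm interpolating readout at time $s$. For matrices of full row rank, Wedin (1973) gives $\|F^\dagger-\widetilde F^\dagger\|\le2\|F^\dagger\|\|\widetilde F^\dagger\|\|F-\widetilde F\|$. By (I2), (17) and (18),

$$\|\alpha_s\|\le C\sqrt{n/m}\quad(s\le t),\qquad\sum_{s<t}\|\alpha_{s+1}-\alpha_s\|\le Cn/\sqrt m. \tag{19}$$

Let $\psi_j=\log(u_j/v_j)$. Since $a_j=\sqrt{u_jv_j}\sinh(\psi_j/2)$, we have $|\psi_j|\le2|a_j|/\sqrt{u_jv_j}$. One step moves $a$ by at most $C\eta K^2m$, so $\|a\|\le2K^2/N_t$ at all times up to and including $t$. At those times,

$$\|\psi\|\le4K^3\sqrt m/N_t^2. \tag{20}$$

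By (12), one step changes $\psi_j$ by $-2\zeta h_j'+O(\zeta^2)$. Also $\alpha_s\cdot h=y$. With $\alpha_s$ held fixed, step $s$ therefore changes $\|(a,b)\|^2-\alpha_s\cdot\psi$ by

$$-2\zeta\Big[\tilde r+\tau\sum_ja_j^2h_jh_j'-\alpha_s\cdot\delta\Big]+O(\eta^2K^4m^2).$$

The first two terms in the bracket have the sign of $\zeta$, so they can be dropped in an upper bound. For the third, (9) and (13) give

$$|\zeta\,\alpha_s\cdot\delta|\le C\eta\|\alpha_s\|\|\beta\|\le C\eta\sqrt nK^3/N_t^2.$$

The quantity starts at zero. We sum over $s<t$, and use (19) and (20) to bound both the final value of $\alpha_t\cdot\psi$ and the effect of changing $\alpha_s$. This yields

$$\|(a,b)\|^2\le\frac{CnK^3\log m}{N_t^2}+C\eta K^4m^2\log m\le\frac{K^4}{N_t^2}.$$

So (I3) holds at time $t$, and the induction is complete.

At time $t_1$ we have $\bar M\le2K^{12}+1\le K^{13}$. Also $u_jv_j\ge1/m$ and $u_j,v_j\le\sqrt{2M}\le m$, so $u_j,v_j\ge m^{-2}$. Step 3 gives the displacement bound. $\square$

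### A.4 THE SELECTION PHASE

**Part (a).** As long as $\bar M\le2K^{13}$, both $|r'|$ and $\|\nabla f_{\theta'}(x)\|$ are $O(K^{13})$. Lemma 5 then applies with a remainder $o(\eta)$, and each step moves $\theta$ by $O(\eta K^{26})$.

On the region $\bar M\le2K^{13}$, $\|w_j\|\le1$, the residuals, their squares and the right side of (4) are $O(K^{26})$-Lipschitz in $\theta$. They therefore change by $o(1)$ during an epoch.

Take $\nu=0$ in (5). Since $\bar e\le13/12$ and $\rho H\le1/12$, the bracket is at least $r'^2/4-2$. Hence

$$\bar M^+-\bar M\le-\eta(r'^2-9). \tag{21}$$

Suppose that the average of $r'^2$ over an epoch is at most $16$. By isotropy, the average of $h_j^2-\rho H^2$ over the examples is at least $1/4$. Averaging (4) shows that, at the start of this epoch,

$$\rho Z/(8H)\le4+o(1).$$

Thus $M\le(40H/\rho)^2$. The bound $|r'|\ge|r|\ge|b|-1-HM/2$ likewise gives $|b|\le6+HM/2$. So the epoch starts with $\bar M\le\Lambda-1$, for a constant $\Lambda(H,\rho)$.

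By (21), every epoch starting above $\Lambda-1$ lowers $\bar M$ by at least $n\eta$. No part of any epoch raises it by more than $9n\eta=o(1)$. Starting from Lemma 10, we conclude that $\bar M\le2K^{13}$ for all $t\ge t_1$, and that $\bar M\le\Lambda$ once $\eta(t-t_1)\ge K^{13}+1$. Since $\eta T_0\ge K^{50}$, this proves (a).

**Part (b).** During the transient just described, $W$ moves by $O(K^{39})$ in Frobenius norm. Afterwards it moves by $O(\eta)$ per step. Thus $\|W_t-W_{t_1}\|_F=O(m^\chi)$ for $t_1\le t\le T$. With Lemma 10 and $\|\delta\|\le\rho H$, this gives

$$|\nu\cdot h'-f_\nu(x)|\le o(1)\|\nu\|_1+O(m^\chi)\|\nu\|_2=o(1).$$

We have $|f_\nu(x)-y|\le1+HB_1$. Minimizing the bracket in (5) over $|r'|$ shows that it is at least

$$\frac{r^2}{2}-\frac{\bar e^2}{2(1-\rho H)}\ge\frac12\Big[r^2-(f_\nu(x)-y)^2-C_H(1+B_1)^2\rho-o(1)\Big].$$

Lemma 10 gives $\Phi_\nu(\theta_{t_1})\le K^{13}+2B_1\log m=o(\eta T)$, and part (a) gives $\Phi_\nu(\theta_T)\ge-C$. Summing (5) over $t_1\le t<T$ yields

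$$\sum_{t_1\le t<T}r_t^2\le T\big[\widehat R(f_\nu)+C_H(1+B_1)^2\rho+o(1)\big].$$

Over each epoch, the averages of $r_t^2$ and $\widehat R(\theta_t)$ differ by $o(1)$. Discarding the nonnegative terms before $T_0=o(T)$ proves (b). $\square$

## B PROPERTIES OF THE RANDOM INSTANCE

In Appendices B–D we work in regime $\kappa$, with $H=\sqrt k$, $\chi=(1-\lfloor\kappa\rfloor/\kappa)/5$ and $K=m^{\chi/100}$. For large $d$, we have $n\le K^{1/10}$ and $K\le\min(d,m)^{1/400}$.

Let $z$ be uniform on $\{\pm1\}^k$. Write $F_0=F(W^0)$, $\bar h_j=\mathbb E_z\sigma(w_j^0\cdot z)$ and $\omega_0=\mathbb E\bar h_j^2$. Since $\bar h_j=\frac12\mathbb E_z|w_j^0\cdot z|$, we have $0<\omega_0\le1/4$.

**Lemma 11.** *With high probability, isotropy and robust interpolation hold, and so do the following.*

*(a) Uniformly over networks with unit directions, $|R(\theta)-\widehat R(\theta)|\le o(1)(1+|b|+\|\beta\|_1)^2$.*

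*(b) Up to entrywise errors $o(1/n)$, $F_0F_0^\top/m=(\frac12-\omega_0)I+\omega_0\mathbf 1\mathbf 1^\top$ and $F_0\bar h/m=\omega_0\mathbf 1$.*

*(c) Each input coordinate belongs to $O(m/d+\log d)$ of the sets $S_j$.*

*Proof.* Consider $y^2$, together with $\mathbf 1[x_V=p]$ and $y\mathbf 1[x_V=p]$ for all $|V|\le2k$ and all sign patterns $p$. There are $d^{O(1)}$ such variables, and $n\gg\log d$. By Hoeffding's inequality, all their empirical means are within $o(1)$ of their expectations. Expanding $(f_\theta-y)^2$ proves (a). Isotropy follows because $\mathbb E_z\sigma(w\cdot z)z=w/2$. Part (c) is a Chernoff bound.

With high probability, $|x_i\cdot x_{i'}|\le d^{2/3}$ for all $i\ne i'$. On $k$ randomly chosen coordinates, the agreement pattern of two inputs is then within $O(d^{-1/3})$ of uniform in total variation. The law of $w_j^0$ is invariant under sign changes and permutations. So, given the data, the entries in (b) have the stated expectations up to $O(d^{-1/3})$. Hoeffding's inequality over the neurons adds errors $O(m^{-1/3})$. This proves (b).

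The same argument applies to $\Gamma_{ii'}=\#\{j:x_{ij}=x_{i'j}\}$. It gives $\Gamma/m=(1-2^{-k})I+2^{-k}\mathbf 1\mathbf 1^\top$ up to entrywise errors $o(1/n)$. Therefore

$$F_0F_0^\top\succeq mI/5,\qquad\Gamma\preceq C_kF_0F_0^\top.$$

Suppose $\max_j\|w_j-w_j^0\|\le\lambda$, and let $p\in\mathbb R^n$. For each $j$, group the examples by the value of $x_{ij}$ and apply Cauchy–Schwarz over the $2^k$ groups. Summing over $j$ gives

$$\|(F(W)-F_0)^\top p\|^2\le\lambda^2k2^k\,p^\top\Gamma p.$$

For a small constant $\lambda\le1/20$, this is at most $\|F_0^\top p\|^2/4$. Hence $F(W)F(W)^\top\succeq mI/20$, which proves robust interpolation. $\square$

## C PROOF OF THEOREM 7

We work on the event of Lemma 11. Let $J$ have rows $J_i=\nabla f_{\theta_0}(x_i)$, and put $\Theta=JJ^\top=\mathbf 1\mathbf 1^\top+F_0F_0^\top$. Then $\Theta\succeq mI/5$, its entries are $O(m)$, and $\Theta_{ii}=(1/2+o(1))m$.

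**Step 1: the update near initialization.** Let $\mathcal B$ be the ball of radius $K/\sqrt m$ about $\theta_0$. On any fixed dilation of $\mathcal B$, direct differentiation gives

$$\|\nabla f_\theta(x)-\nabla f_{\theta_0}(x)\|=O(K/\sqrt m)\quad\text{for all }x\in\{\pm1\}^d. \tag{22}$$

So $f_\theta(x)$ differs there from its linearization by an $O(K/\sqrt m)$-Lipschitz function. For $\theta\in\mathcal B$ the residuals are $O(K)$, and $\theta'$ lies in such a dilation.

Let $\mathbf r$ be the vector of training residuals, and let $\eta_i=\eta(1+\tilde\rho\Theta_{ii})$. A step on example $i$ has $r'=r_i(1+\tilde\rho\Theta_{ii}+O(K/m))$. The rows $J_i$ have no $W$ component, and normalization at most doubles the change in $W$. Hence

$$\theta^+-\theta=-\eta_ir_i\big(J_i+O(K/\sqrt m)\big),\qquad\mathbf r^+-\mathbf r=-\eta_ir_i\big(\Theta e_i+O(\sqrt nK)\big), \tag{23}$$

where the errors are in Euclidean norm. By assumption, $\eta_i\Theta_{ii}\le2-c_1$ for a constant $c_1>0$. Thus $V=\mathbf r^\top\Theta^{-1}\mathbf r$ satisfies

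$$V^+-V\le-c_1\eta r_i^2+C\eta\sqrt nK\|\mathbf r\|^2/m. \tag{24}$$

**Step 2: convergence.** Consider an epoch spent in $\mathcal B$, and let $Y$ be the sum of squares of the $n$ residuals used in its steps. A step on example $i$ changes each residual by $O(|r_i|)$, and every example is used once. So $\|\mathbf r\|^2\le Cn^2Y$ throughout the epoch.

The epoch therefore starts with $V\le Cn^2Y/m$, and by (24) it lowers $V$ by at least $c_1\eta Y/2$. Thus $V$ contracts geometrically, and $\sqrt V$ falls by at least $\eta\sqrt{mY}/(Cn)$. The path length in the epoch is at most $C\eta\sqrt{mnY}$. Since $V_0\le5n/m$, the total length of the epochs completed before a first exit from $\mathcal B$ is at most $Cn^2/\sqrt m$.

Within an incomplete epoch, (24) and $\|\mathbf r\|^2\le CnmV$ show that $V$ at most doubles. So $\|\mathbf r\|\le Cn$, and the additional length is at most $Cn^2/\sqrt m$. Since $n^2=o(K)$, the iterates never leave $\mathcal B$. They converge to a point $\theta_\infty$ with zero training error. The sharpness claim follows from (22).

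**Step 3: test error.** Neurons with disjoint masks are independent functions of $x$. In $\mathcal B$ we have $\|\beta\|=O(K/\sqrt m)$. By Lemma 11(c),

$$\operatorname{Var}_xf_\theta(x)\le C(m/d+\log d)\|\beta\|^2=o(1).$$

Hence, uniformly along the trajectory,

$$R(\theta)=\operatorname{Var}y+(\mathbb E_xf_\theta-\mathbb Ey)^2+o(1).$$

It remains to identify the limiting mean. By (23) and the length bound, $\theta_\infty-\theta_0=J^\top p/m+O(K^2m^{-3/2})$ for some $p\in\mathbb R^n$. With (22), this gives

$$f_{\theta_\infty}(x)=\nabla f_{\theta_0}(x)\cdot J^\top p/m+O(K^2/m).$$

Interpolation and $\Theta\succeq mI/5$ imply $\|p\|_1=O(n)$. Average the last display first over the training inputs and then over $x$. Lemma 11(b) gives

$$\frac1n\sum_iy_i=\Big(\omega_0+\frac{1/2-\omega_0}{n}\Big)\sum_ip_i+o(1),\qquad\mathbb E_xf_{\theta_\infty}=\omega_0\sum_ip_i+o(1).$$

Since $n\to\infty$, we conclude that $\mathbb E_xf_{\theta_\infty}=\mathbb Ey+o(1)$. $\square$

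## D PROOF OF THEOREM 8

**Step 1: a lower bound for all weights.** A nonconstant Fourier coefficient of $f_\theta$ can be nonzero only if $|U|\in\mathcal D$ and $U\subseteq S_j$ for some $j$. A given $U$ with $|U|>\kappa$ is contained in some $S_j$ with probability at most $m(k/d)^{\lceil\kappa\rceil}=o(1)$. The sum of $\hat f(U)^2$ over such covered sets therefore has expectation $o(1)$. Markov's inequality and Parseval's identity give the first inequality of (7).

**Step 2: a well-spread readout.** Let $\mathcal U$ consist of the sets with $|U|\in\mathcal D\cup\{0\}$ and $|U|<\kappa$. The function $\bar f=\sum_{U\in\mathcal U}\hat f(U)x^U$ satisfies $R(\bar f)=\operatorname{Var}y-\Delta(\kappa)$.

Let $\hat h_j(U)$ be the Fourier coefficients of the initial neuron $\sigma(w_j^0\cdot x_{S_j})$. They are at most one in magnitude and vanish unless $U\subseteq S_j$. Sign symmetry of $w_j^0$ gives, for $|U|=\ell\le k$,

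$$\mathbb E\big[\hat h_j(U)\hat h_j(U')\big]=\mathbf 1[U=U']\,\pi_\ell\,\omega_\ell.$$

Here $\pi_\ell=\mathbb P(U\subseteq S_j)\asymp d^{-\ell}$, and $\omega_\ell=\mathbb E[\hat h_j(U)^2\mid U\subseteq S_j]$ depends only on $k$ and $\ell$.

We claim that $\omega_\ell>0$ for $\ell\in\mathcal D\cup\{0\}$. By continuity it suffices to find one direction with a nonzero coefficient. For $\ell\le1$, use $\sigma(z_1)=(1+z_1)/2$. For even $\ell\ge2$, put $s=z_3+\dots+z_\ell$. This is an even integer, so $\sigma(s+2)-2\sigma(s)+\sigma(s-2)=2\cdot\mathbf 1[s=0]$. Hence

$$\mathbb E\big[\sigma(z_1+\dots+z_\ell)\,z_1\cdots z_\ell\big]=\tfrac12(-1)^{\ell/2-1}\,\mathbb P(s=0)\ne0.$$

Now define

$$\nu_j=\frac1m\sum_{U\in\mathcal U}\frac{\hat f(U)\,\hat h_j(U)}{\pi_{|U|}\,\omega_{|U|}}.$$

Then $\mathbb Ef_\nu(x)=\bar f(x)$ for every $x$, and $\mathbb E\|\nu\|_1\le C_kB$. Minkowski's inequality gives

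$$\mathbb E\|\nu\|_2^2\le C_kB^2\,d^{\lfloor\kappa\rfloor}/m=m^{-5\chi+o(1)}.$$

The neurons are independent, so the variances of $\|\nu\|_1$ and of $f_\nu(x)$ are at most $k\,\mathbb E\|\nu\|_2^2$. With high probability, therefore,

$$\|\nu\|_1\le C_kB+1,\qquad\|\nu\|_2\le m^{-2\chi},\qquad R(f_\nu)=\operatorname{Var}y-\Delta(\kappa)+o(1).$$

**Step 3: the test error of SAM.** By Lemma 11, Theorem 6 applies to this $\nu$. Its part (a) bounds $|b|+\|\beta\|_1$ for $t\ge T_0$. Lemma 11(a) thus replaces training errors by test errors on both sides of its part (b), at a cost of $o(1)$.

It follows that the quantities $R(\theta_t)-\operatorname{Var}y+\Delta(\kappa)$ have average at most $C_{k,B}\rho+o(1)$ over $T_0\le t<T$. By Step 1, each of them is at least $-o(1)$. Restricting the average to $T/2\le t<T$ therefore at most doubles the bound. This proves (7), and (8) follows from Theorem 7. $\square$

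## E PROOF OF PROPOSITION 9

Let $X=(x_i)_{i\le n}$ and $q(x)=(x\cdot x_i)_{i\le n}$. Two cube points with the same value of $q$ have equal norms and equal projections onto the span of $X$. An orthogonal map fixing $X$ therefore sends one to the other. So, given the training set, the law of $f(x)$ depends on $x$ only through $q$. Hence

$$\mathbb E\,R(f)\ge\operatorname{Var}y-\big\|\mathbb E[y\mid q,X]-\mathbb Ey\big\|_{L^2}^2. \tag{25}$$

Fix $1\le\ell\le D$, and choose $\lfloor d/\ell\rfloor$ disjoint sets of size $\ell$. Their monomials are independent uniform signs. Their mutual informations with $q$, conditional on $X$, therefore sum to at most the entropy of $q$, which is at most $n\log(d+1)$.

By permutation symmetry, this mutual information is the same for all sets of size $\ell$. Pinsker's inequality then gives, for $1\le|U|\le D$,

$$\big\|\mathbb E[x^U\mid q,X]\big\|_{L^2}^2\le2I(x^U;q\mid X)\le\frac{2n\log(d+1)}{\lfloor d/D\rfloor}.$$

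Inserting the expansion (1) in (25) and applying the triangle inequality completes the proof. $\square$
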